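# Algebraic relations between pairs of modular-inverse graphs and the equation φ(n) = φ(n+1)

Claude

*Autonomous unpublished manuscript*

## Abstract

This work describes the pairs of integers that an algebraic test on their modular-inverse graphs can single out. Such a test is a polynomial equation in $n$, $\varphi(n)$ and $\varphi(n+h)$. For every irreducible equation involving both totients, we prove that all but $O(x\exp(-c\sqrt{\log x\log\log x}))$ solutions up to $x$ belong to explicit prime-pair families, of which the twin primes are the simplest. Consequently, a mean-pooled Siamese graph network with a semialgebraic decision rule accepts either a positive proportion of all pairs or $O(x/\log^2x)$ pairs up to $x$. For linear equations we reduce the exceptional set to $O(x^{1-c})$, unless the equation is $\alpha\varphi(n)=\beta\varphi(n+h)$. In that case we obtain the bound

$$x\exp\left(-\left(\tfrac32-o(1)\right)\frac{\log x\,\log\log\log x}{\log\log x}\right).$$

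In particular, this bounds the number of all $n\le x$ with $\varphi(n)=\varphi(n+1)$. The best previous bound was $x\exp(-(\frac12-o(1))\sqrt{\log x\log\log x})$.

**Keywords:** twin primes; modular-inverse graphs; Euler's function; consecutive equal totients; graph neural networks.

2020 Mathematics Subject Classification. Primary: 11N25; Secondary: 11A25, 11N36, 68T07.

# 1 Introduction

Prime pairs produce exact relations between nearby values of Euler's function. Twin primes $n,n+2$ satisfy $\varphi(n+2)=\varphi(n)+2$. If $q$ and $2q-1$ are odd primes, then $n=4q-2$ satisfies $\varphi(n+2)=\varphi(n)$. The Hardy–Littlewood conjectures [1] predict that each of these families has order $x/\log^2x$ members up to $x$.

Such relations also arise in graph learning. Weissblat [2] represented $(n,n+2)$ by two modular-inverse graphs and showed that a Siamese Graph Isomorphism Network (SiameseGIN) reads only their proportions of isolated vertices. He proved that a threshold separates twin primes on bounded ranges and asked what happens beyond such ranges. As we observe below, a rule that accepts a sparse set of integers on an unbounded range must place them on its decision boundary. The question therefore leads to polynomial equations in $n$, $\varphi(n)$ and $\varphi(n+h)$.

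Previous research has concentrated on one such equation, $\varphi(n)=\varphi(n+h)$. For $h=1$, Erdős, Pomerance and Sárközy [3] bounded the number of solutions up to $x$ by $x\exp(-(\log x)^{1/3})$ and conjectured that there are at least $x^{1-\varepsilon}$. Graham, Holt and Pomerance [4] extended this bound to every $h$, after removing the prime-pair families. Yamada [5] improved it, and Li [6] recently obtained $x\exp(-(\frac12-o(1))\sqrt{\log x\log\log x})$. These arguments use large primes common to the two totients, which a general equation does not supply. Luca and Stănică [7] proved density-zero results for linear relations among nearby totients.

The contributions of this work are threefold. First, Theorem 1 extends the Graham–Holt–Pomerance decomposition to every irreducible polynomial equation involving both totients. This gives a dichotomy for mean-pooled classifiers. Second, Theorem 2 gives a power saving for every such linear equation other than $\alpha\varphi(n)=\beta\varphi(n+h)$. Third, Theorem 3 treats that classical equation and raises the saving from $\exp((\log x)^{1/2+o(1)})$ to $\exp((\log x)^{1-o(1)})$. All three theorems are unconditional.

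# 2 Theoretical Analysis

We first fix notation and pass from classifiers to equations. We then analyze the large prime factors of a solution and prove the three theorems.

## 2.1 Definitions

The modular-inverse graph $G_n$ has vertex set $\mathbb Z/n\mathbb Z$, with an edge or loop joining $a$ and $b$ when $ab\equiv1\pmod n$. Its proportion of isolated vertices is

$$\rho(n)=1-\varphi(n)/n.$$

The letters $p,q,\ell$ denote primes. We write $P^+(n)$ for the largest prime factor of $n$, $\operatorname{rad}n$ for the product of its prime factors, $\omega(n)$ for their number, and $\tau(n)$ for the number of divisors. With $\log_j$ the $j$-fold logarithm, put

$$L=L(x)=\exp(\log x\,\log_3x/\log_2x).$$

Throughout, $h\neq0$ is a fixed integer, $m=n+h$, and $x$ is large. Implied constants may depend on $h$, on the equation considered, and on $\varepsilon$ where it occurs.

We use the following known results.

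**(A)** (Bombieri [8, Theorem 6].) Let $\mathcal C\subset\mathbb F_\ell^2$ be the zero set of an irreducible polynomial of bounded degree. If a polynomial $g$ of degree at most 2 is not constant on $\mathcal C$, then $\sum_{P\in\mathcal C}\exp(2\pi i g(P)/\ell)\ll\sqrt\ell$. (If the curve is not absolutely irreducible, then $|\mathcal C|\ll1$.)

**(B)** (Erdős, Luca and Pomerance [9].) $\sum_{n\le x}\gcd(n,\varphi(n))\le x^{1+o(1)}$.

**(C)** (Standard estimates; see [10, 11].)

- Uniformly in $k$, we have $\sum_{q\le x,\ q\equiv1\,(k)}1/q\ll(\log_2x)/\varphi(k)$.
- For fixed $A>1$, there are $x^{1-1/A+o(1)}$ integers $n\le x$ with $P^+(n)\le(\log x)^A$.
- There are $O(x/\sqrt z)$ integers up to $x$ with a squarefull divisor exceeding $z$.

We also use the divisor bound, the bound $\varphi(n)\gg n/\log_2n$, Brun's sieve and the large sieve.

Finally, $\rho(n)$ determines the set of primes dividing $n$. Indeed, $P^+(n)$ is the largest prime in the reduced denominator of $\varphi(n)/n$, and one can remove it and repeat. Hence any fixed value of $\rho$ is taken by at most $x^{o(1)}$ integers up to $x$.

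## 2.2 Structural Characterization

By [2, Lemma 4], a GIN with constant initial features gives one embedding to all isolated vertices and another to all remaining vertices. With sum pooling, a Siamese network therefore computes a function of $(n,\varphi(n),\varphi(m))$. With mean pooling, it accepts a set

$$\mathcal A(\Omega)=\{n:(\rho(n),\rho(n+h))\in\Omega\},\qquad \Omega\subset\mathbb R^2.$$

If the final classifier is built from affine maps, ReLU units and products, then $\Omega$ is semialgebraic. The next observation uses a classical argument.

**Proposition 1** (Interior Points). If $(\rho(n_0),\rho(n_0+h))$ is interior to $\Omega$ for some $n_0$, then $\mathcal A(\Omega)$ has positive lower density.

**Proof.** Take $K>n_0+|h|$ and consider $n\equiv n_0$ modulo the product of the primes up to $K$. Then
$$0\le\rho(n)-\rho(n_0)\le\sum_{p\mid n,\ p>K}1/p,$$
and likewise for $n+h$. On this progression each sum has mean value $\sum_{p>K}p^{-2}<1/K$. Hence both are at most $4/K$ for at least half of the progression. Take $K$ large. ∎

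A classifier that accepts a set of density zero, such as the twin primes, must therefore put all accepted pairs on the boundary of $\Omega$.

## 2.3 The Algebraic Classification Problem

From now on, $F\in\mathbb Z[X,Y,Z]$ is irreducible over $\mathbb Q$, has total degree $D$, and involves both $Y$ and $Z$.

**Problem 1.** Describe the solutions of

$$F(n,\varphi(n),\varphi(n+h))=0.\tag{1}$$

A solution is *up to $x$* if $1\le n,m\le x$. Call a pair $(a,b)$ of positive integers *special* if the polynomial

$$F\Big(T,\ \frac{\varphi(a)}a(T-a),\ \frac{\varphi(b)}b(T+h-b)\Big)\tag{2}$$

vanishes identically. Thus special pairs correspond to certain lines on the surface $F=0$. Consider integers of the form

$$n=ap,\qquad m=bq,\qquad p\nmid a,\quad q\nmid b.\tag{3}$$

Such an $n$ solves (1) exactly when it is a root of (2). If $(a,b)$ is special, all these integers are solutions. Otherwise at most $D$ of them are. This step follows [3, 4].

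Borrowing terminology from [12], we call a solution *regular* if it has the form (3) with $(a,b)$ special, and *sporadic* otherwise. Let $S(x)$ be the number of sporadic solutions up to $x$.

For example, $G_n$ and $G_{n+2}$ have equally many isolated vertices when $\varphi(n+2)=\varphi(n)+2$. The special pair $(1,1)$ gives twin primes, and $(4,2)$ gives Sophie Germain primes. For $\varphi(n)=\varphi(n+h)$, a pair is special exactly when $b=a+h$ and $\operatorname{rad}a=\operatorname{rad}b$. There is no such pair when $h$ is odd.

The setting is symmetric. Replacing $(n,h,F)$ by $(m,-h,F(X-h,Z,Y))$ preserves the hypotheses and the notion of a sporadic solution. We call this *exchanging $n$ and $m$*.

## 2.4 Separation of the Large Prime Factors

The main obstacle is a solution whose large prime factors all have nearly the same size. The following lemmas show that such solutions are rare. Put $\kappa=1/200$.

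**Lemma 1** (Curves to Two Moduli). Let $p\in[Q^{1-\kappa},Q]$ be prime, let $1\le N<p$, and let $k\ge Q^{1/4}$ be a squarefree divisor of $p-1$. Let $H\in\mathbb Z[U,V]$ have degree at most $2D$ and be nonzero modulo each prime factor of $k$. Then the number of integer points $(u,v)\in[1,Q]^2$ with

$$uv\equiv N\pmod p,\qquad H(u,v)\equiv0\pmod k$$

is at most $Q^{49/50+o(1)}$, uniformly in $p,N,k,H$.

**Lemma 2** (Three Comparable Primes). Let $\exp(\sqrt{\log x})\le Q\le2x$. Consider solutions of (1) up to $x$ for which $p\mid n$ and $m=Eq_1q_2$, where $q_1\ne q_2$, neither $q_i$ divides $E$, and $p,q_1,q_2\in[Q^{1-\kappa},Q]$. Their number is $O(xQ^{-\kappa})$.

**Lemma 3** (A Dominant Prime). Let $\exp(\sqrt{\log x})\le z\le x^{1/12}$. With $O(x(\log x)/z)$ exceptions, every sporadic solution up to $x$ with $P^+(nm)>z^{500}$ satisfies the following, possibly after exchanging $n$ and $m$:

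$(*)$ $m=bq$ with $q\nmid b$ and $q\ge z^3$, and $n$ has a divisor $n_0\ge x^{1/3}$ with $P^+(n_0)\le q/z$.

**Proof of Lemma 1.** Let $\mathcal H$ be the set of points of the box with $uv\equiv N\pmod p$. Then $|\mathcal H|\le2Q^{1+\kappa}$. A line modulo $p$ meets this hyperbola in at most two points, so it contains $O(Q^{2\kappa})$ points of $\mathcal H$.

**Case 1** ($P^+(k)\le Q^{19/20}$). Here $k$ has a divisor $k_1\in[Q^{1/20},Q^{19/20}]$. Either a prime factor lies in this range, or we multiply smaller prime factors until the product does.

Let $r(c)$ count the points of $\mathcal H$ in the class $c\in(\mathbb Z/k_1\mathbb Z)^2$. Two distinct points in one class differ by one of $O(Q^2/k_1^2)$ vectors $(s_1,s_2)$. This vector is nonzero modulo $p$, because $pk_1>Q$. If $(u,v)$ and $(u+s_1,v+s_2)$ both lie in $\mathcal H$, then $s_2u+s_1v+s_1s_2\equiv0\pmod p$. Therefore

$$\sum_c r(c)^2\ll Q^{1+\kappa}+Q^{2+2\kappa}/k_1^2.$$

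The polynomial $H$ has at most $\prod_{\ell\mid k_1}2D\ell\le k_1Q^{o(1)}$ zeros modulo $k_1$. By Cauchy–Schwarz, the required count is at most

$$Q^{o(1)}\big(k_1Q^{1+\kappa}+Q^{2+2\kappa}/k_1\big)^{1/2}\le Q^{49/50+o(1)}.$$

**Case 2** ($k$ has a prime factor $\ell>Q^{19/20}$). It suffices to count points of $\mathcal H$ that reduce into the zero set $\mathcal C$ of one irreducible factor of $H$ modulo $\ell$. For $(u,v)\in\mathcal H$, put $t=(uv-N)/p$. This is an integer in $[0,Q^{1+\kappa}]$. Since $p\equiv1\pmod\ell$,

$$t\equiv uv-N\pmod\ell.\tag{4}$$

We compare the size of $t$ with its residue (4). Let $T=\lfloor Q^{1/6}\rfloor$.

Suppose first that $a_1u+a_2v+a_3uv$ is constant on $\mathcal C$ for some nonzero integer vector with $|a_i|\le T$. By (4), the integer $s=a_1u+a_2v+a_3t$ takes $O(TQ^{1+\kappa}/\ell)=O(Q^{1/4})$ values on the points being counted. If $a_3=0$, each value defines a line modulo $p$ and gives $O(Q^{2\kappa})$ points. If $a_3\neq0$, then

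$$(a_3u+pa_2)(a_3v+pa_1)=a_3^2N+a_3ps+a_1a_2p^2.$$

The right side is nonzero modulo $p$, so the divisor bound leaves $Q^{o(1)}$ points for each $s$. In both cases the total is $O(Q^{1/2})$.

Suppose next that there is no such vector. Then (A) applies to every $a_1u+a_2v+a_3uv$ with $0<\max|a_i|\le T$. Take any three intervals of length $\ell/T$ modulo $\ell$. Majorize each indicator function by a translated and scaled Fejér kernel of degree at most $T$, with coefficients $O(1/T)$. It follows that the number of points of $\mathcal C$ with $u$, $v$ and $uv$ in the respective intervals is

$$\ll \ell/T^3+\sqrt\ell\ll Q^{1/2}.\tag{5}$$

Cut $[1,Q]^2$ into boxes of side at most $\ell p/(2TQ)$. On each box the real quantities $u$, $v$ and $(uv-N)/p$ vary by at most $\ell/T$. By (4) and (5), each box contains $O(Q^{1/2})$ of our points. The number of boxes is $O((TQ^2/(\ell p))^2)=O(Q^{0.45})$, so the total is $O(Q^{0.95})$. ∎

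**Proof of Lemma 2.** For a nonzero integer $C$ with $|C|\le x^{O(1)}$, let $k_C(w)$ be the product of the primes dividing $w$ but not $C$. Then

$$\sum_{w\ge1}w^{-5/6}k_C(w)^{-1/3}\le\exp\big(O((\log x)^{1/6})\big).\tag{6}$$

Indeed, the Euler factor is $1+O(\ell^{-7/6})$ for $\ell\nmid C$, and it is $1+O(\ell^{-5/6})$ for the $O(\log x)$ primes dividing $C$.

Fix $E\le xQ^{2\kappa-2}$ and set

$$H(U,V)=F\big(EUV-h,\ 0,\ \varphi(E)(U-1)(V-1)\big).$$

This polynomial is nonzero, since $Y\nmid F$ and the polynomials $UV$ and $(U-1)(V-1)$ are algebraically independent. Let $C$ be one of its nonzero coefficients.

As $p-1\mid\varphi(n)$, equation (1) gives $p-1\mid H(q_1,q_2)$. Also $Eq_1q_2\equiv h\pmod p$ and $p>|h|$. Thus $q_1q_2$ lies in a nonzero class modulo $p$ determined by $E$.

By (6), at most $Q^{11/12+o(1)}$ primes $p\le Q$ have $k_C(p-1)<Q^{1/4}$. Each gives at most $2Q^{1+\kappa}$ pairs $(q_1,q_2)$. For the other primes, Lemma 1 applies with $k=k_C(p-1)$. Each $E$ therefore contributes at most $Q^{99/50+o(1)}$ solutions, and the total is at most $xQ^{-1/100+o(1)}$. ∎

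**Proof of Lemma 3.** Discard the $O(x/z)$ solutions for which $n$ or $m$ is at most $x/z$ or is divisible by the square of a prime exceeding $z$. Write $n=ap$ and $m=bq$, with $p=P^+(n)$ and $q=P^+(m)$. By symmetry assume $p\le q$, so that $q>z^{500}$.

If $p\le q/z$, then $(*)$ holds with $n_0=n$. Assume $p>q/z$. Then (3) holds and $(a,b)$ is not special. Hence the solutions with $ab\le x/z$ number $O(x(\log x)/z)$.

For the others $pq<xz$, so $q<z\sqrt x$ and $b>\sqrt x/z^2\ge x^{1/3}$. Let $q'=P^+(b)$. If $q'\le p/z$, then $(*)$ holds after exchanging $n$ and $m$, with $n_0=b$.

Otherwise $p,q,q'$ all lie in $(q/z^2,q]$. This interval is contained in $[Q^{1-\kappa},Q]$, where $Q$ is the power of 2 in $[q,2q)$. Lemma 2, summed over powers of 2 exceeding $z^{500}$, bounds the number of these solutions by $O(x/z)$. ∎

## 2.5 Polynomial Relations

**Theorem 1** (Structure of the Solutions). For every equation (1),

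$$S(x)\ll x\exp\Big(-\tfrac1{2000}\sqrt{\log x\log_2x}\Big).$$

**Corollary 1.** Equation (1) has $O(x/\log^2x)$ solutions up to $x$.

**Corollary 2** (Classifier Dichotomy). If $\Omega\subset\mathbb R^2$ is semialgebraic, then $\mathcal A(\Omega)$ either has positive lower density or has $O(x/\log^2x)$ elements up to $x$. In the second case, apart from a set obeying the bound of Theorem 1, its elements are regular solutions of finitely many equations (1).

**Proof of Theorem 1.** Put $y=\exp(\sqrt{\log x\log_2x})$ and $z=y^{1/500}$. We first find a prime factor of $n$ well below the dominant prime of $m$, and then use it as a modulus.

**Part 1.** Define $\theta$ by $y^\theta=(\log x)^{1/3}$. The number of integers up to $x$ having a divisor $n_0\ge x^{1/3}$ with $P^+(n_0)\le y$ is at most

$$x^{1-\theta/3}\prod_{p\le y}(1-p^{\theta-1})^{-1}=xy^{-1/9+o(1)}.$$

We may therefore assume that $n,m\ge x^{1/3}$ and that neither has such a divisor. In particular, $P^+(nm)>z^{500}$. By Lemma 3 and symmetry, it remains to count solutions with

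$$m=bq,\qquad q\nmid b,\qquad p\mid n,\qquad y<p\le q/z.$$

**Part 2.** Fix $b$. The polynomial $F(bT-h,Y,\varphi(b)(T-1))$ is nonzero, since otherwise $F$ would have a linear factor not involving $Y$. Let $P_b(T)$ be the coefficient of the lowest power of $Y$ occurring in it. Dividing (1) by that power of $\varphi(n)$ gives $\varphi(n)\mid P_b(q)$. Hence

$$p-1\mid P_b(q).$$

Let $C$ be a nonzero coefficient of $P_b$. Fix $p$ as well, and put $k=k_C(p-1)$ and $M=x/(bp)$. If a solution exists, then $M\ge z$.

Since $bq\equiv h\pmod p$ and $p>|h|$, we have $q=q_0+pt$ with $q_0$ fixed and $0\le t\le M$. Modulo each $\ell\mid k$, the integer $t$ lies in at most $D$ classes. The number of such $t$ is

$$\ll M\min(k,M)^{-1/3}.$$

Indeed, if $P^+(k)>M$, there are at most $D$. Otherwise $k$ has a divisor $k_1$ with $\min(k,M)^{1/2}\le k_1\le M$, and there are at most $2D^{\omega(k_1)}M/k_1\ll Mk_1^{-2/3}$.

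Summing and applying (6), we obtain

$$\sum_{b\le x}\frac xb\sum_{y<p\le x}\frac{z^{-1/3}+k_C(p-1)^{-1/3}}p\ll x\log x\,\big(z^{-1/3}\log x+y^{-1/6+o(1)}\big).$$

Thus $S(x)\ll xz^{-1/4}$, as claimed. ∎

**Proof of Corollary 1.** The preceding argument used sporadicity only in Lemma 3, for pairs with $ab\le x/z$. It therefore suffices to count solutions (3) with $(a,b)$ special and $ab\le x$.

For fixed $a$, the polynomial $F(T,\frac{\varphi(a)}a(T-a),Z)$ is nonzero. Distinct special pairs $(a,b)$ give distinct linear factors $Z-\frac{\varphi(b)}b(T+h-b)$ of it. Thus each $a$, and by symmetry each $b$, occurs in at most $D$ special pairs. Cauchy–Schwarz gives

$$\sum_{\text{special}}(ab)^{-3/4}\ll1,\qquad \sum_{\substack{\text{special}\\ \max(a,b)>B}}\frac1{ab}\ll B^{-1/2}.$$

A contributing pair has $\gcd(a,b)\mid h$ and gives $O(x/(ab))$ solutions. Pairs with $\max(a,b)>\log^6x$ therefore contribute $O(x/\log^3x)$.

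For the other pairs, the solutions of $bq-ap=h$ are values of two linear forms of determinant $h/\gcd(a,b)\ne0$. Brun's sieve bounds the number of prime solutions by

$$\ll\frac{x}{ab\log^2x}\Big(\frac{ab}{\varphi(ab)}\Big)^2\ll\frac{x}{(ab)^{3/4}\log^2x}.$$

Summing completes the proof. ∎

**Proof of Corollary 2.** Suppose $\mathcal A(\Omega)$ has lower density zero. By Proposition 1, each accepted point is a zero of the product of the nonzero polynomials defining $\Omega$. Expand the coefficients of this product in a basis of their $\mathbb Q$-span. Since the accepted points are rational, they are zeros of a nonzero rational polynomial.

Let $P$ be an irreducible factor of that polynomial. If $P$ involves only one variable, it accounts for at most $x^{o(1)}$ integers. Otherwise $P(1-Y/X,\,1-Z/(X+h))$ is irreducible in $\mathbb Q(X)[Y,Z]$. By Gauss's lemma, it equals a rational function of $X$ times a polynomial $F$ as in Section 2.3. Apply Theorem 1 and Corollary 1. ∎

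## 2.6 Linear Relations

Linear equations are the decision boundaries of a sum-pooled network with a linear classifier.

**Theorem 2** (Power Saving). Let $\alpha,\beta,\gamma,\delta$ be integers with $\alpha\beta\ne0$ and $(\gamma,\delta)\ne(0,0)$. For the equation

$$\alpha\varphi(n)+\beta\varphi(n+h)=\gamma n+\delta,$$

there is $c>0$, depending on the equation, such that $S(x)\ll x^{1-c}$.

The proof combines congruences modulo $d$ and $\varphi(d)$, a device from Pomerance's work on Lehmer's problem [13].

**Proof of Theorem 2.** Put $\delta'=\delta-\gamma h$. Exchanging $n$ and $m$ interchanges $\delta$ and $\delta'$ and preserves the hypotheses. For $d\mid n$ and $w=\varphi(d)$, we have

$$m\equiv h\pmod d,\qquad \beta\varphi(m)\equiv\gamma m+\delta'\pmod w.\tag{7}$$

Let $y=x^\varepsilon$ and $z=y^{1/500}$, where $\varepsilon>0$ is small in terms of the equation. By (B), after discarding at most $x^{1+o(1)}z^{-1/2}$ solutions, both $\gcd(n,\varphi(n))$ and $\gcd(m,\varphi(m))$ are at most $z^{1/2}$. We need therefore only consider $d$ with

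$$\gcd(d,w)\le z^{1/2}.\tag{8}$$

**Case 1** ($P^+(nm)>y$). By Lemma 3 we may assume $(*)$. Since $q/z\ge z^2$, the integer $n_0$ has a divisor $d\in[z,q/z]$. Fix $b$ and $d$, noting that $bd\le x/z$. The second congruence in (7) becomes

$$(\beta\varphi(b)-\gamma b)(q-1)\equiv\gamma b+\delta'\pmod w.$$

Thus $g=\gcd(w,\beta\varphi(b)-\gamma b)$ divides $\gamma b+\delta'$, and $q$ is determined modulo $w/g$. The first congruence determines $q$ modulo $d/\gcd(b,d)$, where $\gcd(b,d)\mid h$. By (8), the number of $q\le x/b$ is

$$\ll \frac{xz^{1/2}g}{bdw}+1.\tag{9}$$

For fixed $d$, the sum of $g/b$ over contributing $b$ is $O(\tau(w)\log x)$. To see this, consider three possibilities.

- If $\gamma=0$, then $g\le|\delta'|$.
- If $\gamma\neq0$ and $j=|\gamma b+\delta'|\ne0$, then $g/b\ll\gcd(w,j)/j$. Each $j$ occurs at most twice, and $\sum_{j\ll x}\gcd(w,j)/j\ll\tau(w)\log x$.
- At most one fixed $b$ has $\gamma b+\delta'=0$. For it, $\beta\varphi(b)=\gamma b$ would force $\alpha\varphi(n)=0$. Hence $g\ll1$.

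Summing (9) over $b$ and $d\ge z$ now gives at most $x^{1+o(1)}z^{-1/2}$.

**Case 2** ($P^+(nm)\le y$). By (C), we may assume that $n,m>x^{9/10}$ and that no prime power exceeding $y$ divides $n$ or $m$. Each then has at least $0.9/\varepsilon$ distinct prime factors. If $\gamma=0$, the nonzero integer $\delta$ is divisible by $2^j$ for some $j\ge0.9/\varepsilon-1$. This is impossible for small $\varepsilon$.

Hence $\gamma\ne0$ and $\delta\ne\delta'$. By symmetry assume $\delta'\ne0$. For small $\varepsilon$, we can choose $d\mid n$ coprime to $h$ with $x^{1/20}\le d\le x^{1/10}$. We can also write $m=ef$ with $\gcd(e,f)=1$ and $x^{2/5}\le e\le x^{1/2}$.

Fix $d$ and a dyadic range $E\le e<2E$. Let $R$ count the pairs $(e,f)$ with $f\le x/E$ and

$$ef\equiv h\pmod d,\qquad\beta\varphi(e)\varphi(f)\equiv\gamma ef+\delta'\pmod w.$$

By Cauchy–Schwarz, $R^2\le(x/E)R'$, where $R'$ counts the triples $(e,e',f)$ for which both $(e,f)$ and $(e',f)$ are counted by $R$.

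In such a triple, $e$ determines $e'$ and $f$ modulo $d$. With $\Delta=e'\varphi(e)-e\varphi(e')$, elimination gives

$$\beta\varphi(f)\Delta\equiv\delta'(e'-e),\qquad \gamma f\Delta\equiv\delta'(\varphi(e')-\varphi(e))\pmod w.$$

Put $k=\gcd(w,\Delta)$. The first congruence gives $k\mid\delta'(e'-e)$. By (8), given $e$ and $k$, the integer $e'$ lies in one class to a modulus $\gg dk/z^{1/2}$. By the second congruence, given $e$ and $e'$, the integer $f$ lies in one class to a modulus $\gg dw/(kz^{1/2})$.

Both moduli are at most $x^{1/5}$, which is less than $E$ and $x/E$. Hence

$$R'\ll\sum_{k\mid w}E\cdot\frac{Ez^{1/2}}{dk}\cdot\frac{xkz^{1/2}}{Edw}=\frac{\tau(w)Exz}{d^2w}.$$

It follows that $R\le x^{1+o(1)}z^{1/2}d^{-3/2}$. Summing over $d$ and $E$ gives at most $x^{39/40+o(1)}z^{1/2}$, which completes the proof. ∎

## 2.7 Equal Totients

The remaining linear equation says that the two graphs have proportional numbers of non-isolated vertices.

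**Theorem 3** (Equal Totients). Let $\alpha,\beta$ be positive integers. For the equation $\alpha\varphi(n)=\beta\varphi(n+h)$,

$$S(x)\le x\,L(x)^{-3/2+o(1)}.$$

In particular, for every fixed odd $h$,

$$\#\{n\le x:\varphi(n)=\varphi(n+h)\}\le x\,L(x)^{-3/2+o(1)}.$$

To establish the theorem, we show that the two totients must usually consist almost entirely of very small primes. For a finite set $\mathcal P$ of primes, let $\varphi_{\mathcal P}(v)$ be the largest divisor of $\varphi(\operatorname{rad}v)$ composed of primes in $\mathcal P$. Fix $0<\varepsilon<1/100$, let $W=(\log x)^{1+\varepsilon}$, and let $\mathcal W$ be the set of primes up to $W$. Define

$$\mathcal M=\{v\le x:\ \varphi_{\mathcal W}(v)\ge v/x^\varepsilon\}.$$

The ratio $v/\varphi_{\mathcal W}(v)$ does not increase on passing to a divisor. Therefore $\mathcal M$ is closed under taking divisors.

**Lemma 4** (Moment Bound). There is an absolute constant $C_0$ such that, for every $\mathcal P$ and $0<\eta\le1/2$,

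$$\sum_{v\le x}\frac{\varphi_{\mathcal P}(v)^\eta}v\le\exp\Big(C_0\log_2x\cdot\exp\Big(C_0\sum_{\ell\in\mathcal P}\ell^{\eta-1}\Big)\Big).$$

**Lemma 5** (Forced Smoothness). For some $c=c(\varepsilon)>0$, all but $O(x^{1-c})$ sporadic solutions of $\alpha\varphi(n)=\beta\varphi(m)$ up to $x$ have $n,m\in\mathcal M$.

**Lemma 6** (Nearby Members of $\mathcal M$). The number of $n$ with $n,m\in\mathcal M$ is at most $xL^{-3/2+O(\varepsilon)}$, where the constant in $O(\varepsilon)$ is absolute.

Lemma 4 is a Rankin estimate of the kind used in [14, 15]. The closest precedent for Lemma 5 is [6], which tracks $O(\log_2x/\log_3x)$ common primes of the two totients. Here we instead split $n$ and $m$ into boundedly many blocks, two of which have totients with a common divisor of power size. Lemma 6 uses the standard large-sieve treatment of convolutions. Compare the bounds for consecutive smooth numbers in [16].

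**Proof of Lemma 4.** By multiplicativity, the sum is at most $\exp(2\sum_{q\le x}\varphi_{\mathcal P}(q)^\eta/q)$. Sort the primes $q$ according to $k=\varphi_{\mathcal P}(q)$, which divides $q-1$ and is composed of primes in $\mathcal P$. By (C),

$$\sum_{q\le x}\frac{\varphi_{\mathcal P}(q)^\eta}q\ll\log_2x\sum_k\frac{k^\eta}{\varphi(k)}=\log_2x\prod_{\ell\in\mathcal P}\big(1+O(\ell^{\eta-1})\big).\qquad∎$$

**Proof of Lemma 5.** Put $z=x^{\varepsilon^2/10^4}$. By (C), we may assume that $n,m>x^{9/10}$ and that $n/\operatorname{rad}n$ and $m/\operatorname{rad}m$ are at most $z$.

Write $n=ap$ and $m=bq$, where $p=P^+(n)$ and $q=P^+(m)$. By symmetry assume $p\le q$. If $pq>xz$, then $p,q>z$, so (3) holds with $ab<x/z$. There are $O(x(\log x)/z)$ such sporadic solutions. We may thus assume $pq\le xz$.

**Case 1** ($q>x^{0.99}$). Here $b<x^{0.01}$ and $p\le x^{0.02}$, so $n$ has a divisor $d\in[x^{0.3},x^{0.32}]$. The equation reads

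$$\alpha b\,\varphi(n)=\beta\varphi(b)(n+h-b).$$

If $b=h$, it fixes $\rho(n)$ and has at most $x^{o(1)}$ solutions. Otherwise put
$$w=\varphi(d)/\gcd(\varphi(d),\beta\varphi(b))\ge x^{0.28}.$$
Then $d\mid n$ and $w\mid n+h-b$, so $\gcd(d,w)\le|b-h|\le x^{0.02}$. Given $b$ and $d$, the integer $n$ lies in one class to a modulus at least $dx^{0.26}$. Summing over $b$ and $d$ gives $O(x^{0.76})$ solutions.

**Case 2** ($q\le x^{0.99}$). Put $V=\max(q,\sqrt x)$ and $U=xz/V$. Then $p\le U$ and $U\ge x^{0.01}$.

Start with the prime factors of $\operatorname{rad}n$ as blocks, and merge two blocks whenever their product is at most $U$. At the end, all blocks but at most one exceed $\sqrt U$. Do the same for $m$, using $V$. This gives

$$\operatorname{rad}n=d_1\cdots d_r,\qquad \operatorname{rad}m=e_1\cdots e_s,\qquad r\le200,\quad s\le4,\quad d_ie_j\le xz.$$

Suppose that $n$ or $m$ is outside $\mathcal M$. Let $R$ be the largest divisor of $\varphi(n)$ composed of primes exceeding $W$. By the equation, it is also the corresponding divisor of $\varphi(m)$. For $v\in\{n,m\}\setminus\mathcal M$,

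$$\varphi(v)\le Rz\,\varphi_{\mathcal W}(v)<Rzv/x^\varepsilon,$$

so $R\ge x^\varepsilon/z^2$. Consequently,

$$\gcd\big(R,\varphi(\operatorname{rad}n),\varphi(\operatorname{rad}m)\big)\ge R/z^2\ge x^{\varepsilon/2}.$$

This greatest common divisor divides $\prod_{i,j}\gcd(\varphi(d_i),\varphi(e_j))$, a product of at most 800 factors. Hence some blocks $d\mid n$ and $e\mid m$ satisfy

$$de\le xz,\qquad \varphi_{\mathcal P(d)}(e)\ge x^{\varepsilon/1600},\tag{10}$$

where $\mathcal P(d)$ is the set of primes exceeding $W$ that divide $\varphi(d)$.

The set $\mathcal P(d)$ has at most $\log x$ elements. With $\eta=\varepsilon/2$,

$$\sum_{\ell\in\mathcal P(d)}\ell^{\eta-1}\le(\log x)\,W^{\varepsilon/2-1}\le1.$$

For each $d$, Lemma 4 therefore bounds the sum of $1/e$ over $e\le x$ satisfying (10) by $x^{-\varepsilon^2/3200}(\log x)^{O(1)}$.

Each pair $(d,e)$ accounts for at most $|h|x/(de)+1\ll xz/(de)$ integers $n$. The total is at most $z\,x^{1-\varepsilon^2/3200+o(1)}$, which is a power saving. ∎

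**Proof of Lemma 6.** We first bound the size of $\mathcal M$, and then count its members in progressions. In this proof, the constants in $O(\varepsilon)$ are absolute.

**Part 1.** Choose $\eta$ with $W^\eta=(\log_2x)^{1-\varepsilon}$. Then $x^\eta=L^{(1-\varepsilon)/(1+\varepsilon)}$, and

$$\sum_{\ell\le W}\ell^{\eta-1}\ll(\log_2x)^{1-\varepsilon}\log_3x=o(\log_2x).$$

For $\mathcal P=\mathcal W$, the bound of Lemma 4 is therefore $\exp((\log x)^{o(1)})=L^{o(1)}$. Every $v\in\mathcal M$ with $v\ge x^{1/2-9\varepsilon}$ has $\varphi_{\mathcal W}(v)\ge x^{1/2-10\varepsilon}$. It follows that

$$\Sigma:=\sum_{\substack{v\in\mathcal M\\ v\ge x^{1/2-9\varepsilon}}}\frac1v\le L^{-1/2+O(\varepsilon)}.\tag{11}$$

If a prime $p$ belongs to $\mathcal M$, then $p-1$ is an integer with no prime factor above $W$ times an integer at most $x^\varepsilon$. By (C), there are at most $x^{2\varepsilon}$ such primes. Thus at most $x^{1-\varepsilon}$ members of $\mathcal M$ have a prime factor exceeding $x^{3\varepsilon}$.

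We may now assume $P^+(nm)\le x^{3\varepsilon}$ and $n,m>x^{1-\varepsilon}$. Then we can write

$$n=n_1n_2n_3,\qquad n_1,n_2\in\mathcal M\cap[x^{1/2-5\varepsilon},x^{1/2-2\varepsilon}].$$

Since $\operatorname{rad}m\ge\varphi_{\mathcal W}(m)\ge x^{1-2\varepsilon}$, the integer $m$ has a divisor

$$e\in\mathcal M\cap[x^{1/2-9\varepsilon},x^{1/2-6\varepsilon}],\qquad\gcd(e,h)=1.$$

**Part 2.** Split the ranges of $n_1,n_2$ into dyadic intervals $[N_i,2N_i)$ with $x^{1/2-5\varepsilon}\le N_i\le x^{1/2-2\varepsilon}$. Let $n_3$ run over all integers up to $N_3=x/(N_1N_2)$. Put

$$T_i(\chi)=\sum_{v\in\mathcal M\cap[N_i,2N_i)}\chi(v)\quad(i=1,2),\qquad T_3(\chi)=\sum_{v\le N_3}\chi(v).$$

Since $n_1n_2n_3\equiv-h\pmod e$, the count for these intervals is at most

$$\sum_e\frac1{\varphi(e)}\sum_{\chi\bmod e}|T_1(\chi)T_2(\chi)T_3(\chi)|.$$

By (11), the principal characters contribute $O(x\Sigma^3\log_2x)$, which is at most $xL^{-3/2+O(\varepsilon)}$.

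For a nonprincipal character, write $e=fg$, where $f>1$ is the conductor. Then $\chi(v)=\chi^*(v)\mathbf 1_{\gcd(v,g)=1}$ with $\chi^*$ primitive modulo $f$, and $\varphi(e)\ge\varphi(f)\varphi(g)$. We extend the sum to all $f,g\le x^{1/2-6\varepsilon}$ with $f>1$.

Möbius inversion and periodicity give $|T_3(\chi)|\le\tau(g)f$. The conductors $f\le x^\varepsilon$ therefore contribute at most $N_1N_2x^{2\varepsilon+o(1)}\le x^{1-2\varepsilon+o(1)}$.

Now let $K<f\le2K$, where $x^\varepsilon\le K\le x^{1/2-6\varepsilon}$. For fixed $g$, the large sieve gives

$$\sum_{f\le2K}\frac f{\varphi(f)}\sum_{\chi^*\bmod f}|T_i(\chi)|^2\ll(N_i+K^2)N_i\qquad(i=1,2).$$

Use $|T_3|\le N_3$ and Cauchy–Schwarz, and then sum over $g$. The contribution is

$$\ll x\log x\left(\frac1K+\frac1{\sqrt{N_1}}+\frac1{\sqrt{N_2}}+\frac K{\sqrt{N_1N_2}}\right)\ll x^{1-\varepsilon}\log x.$$

Summing over the dyadic ranges proves the lemma, since $\log x=L^{o(1)}$ and $L=x^{o(1)}$. ∎

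**Proof of Theorem 3.** Lemmas 5 and 6 give $S(x)\le xL^{-3/2+O(\varepsilon)}$ for every small fixed $\varepsilon$ and all large $x$. Let $\varepsilon\to0$. If $\alpha=\beta$ and $h$ is odd, there are no special pairs by Section 2.3, so every solution is sporadic. ∎

# 3 Discussion

The results explain why prime pairs appear in this classification problem. By Corollary 2, a sparse set accepted by a semialgebraic mean-pooled rule is at most as large, in order of magnitude, as the twin primes are conjectured to be. If it exceeds the bound of Theorem 1, the excess comes from prime-pair families.

Table 1 compares Theorem 3 with earlier work.

**Table 1.** Upper bounds $x\exp(-E(x))$ for the number of $n\le x$ with $\varphi(n)=\varphi(n+1)$.

| Source | $E(x)$ |
|---|---|
| Erdős, Pomerance and Sárközy [3] | $(\log x)^{1/3}$ |
| Yamada [5] | $(2^{-1/2}+o(1))\sqrt{\log x\log_3x}$ |
| Li [6] | $(1/2-o(1))\sqrt{\log x\log_2x}$ |
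| Theorem 3 | $(3/2-o(1))\log x\log_3x/\log_2x$ |

If the conjecture in [3] holds, no power saving is possible for this equation, so its exclusion from Theorem 2 is necessary.

A heuristic suggests that Theorem 3 has the correct form. Pomerance [14] predicts that some totient has $x/L^{1+o(1)}$ preimages up to $x$. If consecutive integers behaved independently, this value alone would give $x/L^{2+o(1)}$ solutions.

# 4 Limitations

The theorems give upper bounds. They do not show that there are infinitely many twin primes or infinitely many solutions of $\varphi(n)=\varphi(n+1)$. The equation and the shift are fixed, and the constants in Theorems 1 and 2 are not optimized.

Sporadic solutions can still be numerous. If $p,p+2,p+6,p+8$ are prime, then $n=p(p+8)$ is a sporadic solution of $\varphi(n+12)=\varphi(n)+12$; see [17] for this family. The Hardy–Littlewood conjectures therefore rule out a general exponent below $1/2$ in Theorem 2.

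# 5 Future work

It would be useful to prove $S(x)\ll x/L^c$ for every equation (1), and to raise the exponent $3/2$ in Theorem 3 toward $2$. Relations among three or more graphs appear to need a new idea, because a congruence modulo $p-1$ eliminates only one totient.

# 6 Conclusions

Apart from a small exceptional set, every algebraic relation linking the vertex counts of two nearby modular-inverse graphs comes from prime pairs. For linear relations the exceptional set admits a power saving, except possibly for $\alpha\varphi(n)=\beta\varphi(n+h)$. There it has at most $x/L(x)^{3/2-o(1)}$ elements up to $x$.

# References

[1] G. H. Hardy and J. E. Littlewood, Some problems of "Partitio numerorum" III, *Acta Math.* 44 (1923), 1–70.

[2] T. Weissblat, Learning twin primality from pairs of modular-inverse graphs, arXiv:2611.40574.

[3] P. Erdős, C. Pomerance and A. Sárközy, On locally repeated values of certain arithmetic functions II, *Acta Math. Hungar.* 49 (1987), 251–259.

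[4] S. W. Graham, J. J. Holt and C. Pomerance, On the solutions to φ(n) = φ(n+k), in *Number Theory in Progress*, vol. 2, de Gruyter, 1999, 867–882.

[5] T. Yamada, On equations σ(n) = σ(n+k) and φ(n) = φ(n+k), arXiv:1001.2511.

[6] E. Li, Rank amplification for shifted equal values of Euler's totient function, arXiv:2606.23681.

[7] F. Luca and P. Stănică, Linear equations with the Euler totient function, *Acta Arith.* 128 (2007), 135–147.

[8] E. Bombieri, On exponential sums in finite fields, *Amer. J. Math.* 88 (1966), 71–105.

[9] P. Erdős, F. Luca and C. Pomerance, On the proportion of numbers coprime to a given integer, in *Anatomy of Integers*, CRM Proc. Lecture Notes 46, AMS, 2008, 47–64.

[10] H. Iwaniec and E. Kowalski, *Analytic Number Theory*, AMS, 2004.

[11] G. Tenenbaum, *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed., AMS, 2015.

[12] A. Anavi, P. Pollack and C. Pomerance, On congruences of the form σ(n) ≡ a (mod n), *Int. J. Number Theory* 9 (2013), 115–124.

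[13] C. Pomerance, On composite n for which φ(n) | n−1, II, *Pacific J. Math.* 69 (1977), 177–186.

[14] C. Pomerance, Popular values of Euler's function, *Mathematika* 27 (1980), 84–89.

[15] W. D. Banks, J. B. Friedlander, C. Pomerance and I. E. Shparlinski, Counting integers with a smooth totient, arXiv:1809.01214.

[16] R. de la Bretèche and S. Drappeau, Niveau de répartition des polynômes quadratiques et crible majorant pour les entiers friables, *J. Eur. Math. Soc.* 22 (2020), 1577–1624.

[17] O. Blume and J. Mayle, Simultaneous jumps of the totient and sum-of-divisors functions at squarefree integers, arXiv:2612.11267.
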